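\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}

\begin{document}
\title{The Minimax Regret of Sequential Hiring\\ with Costly and Delayed Replacements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a firm that staffs $m$ positions from a pool of $k$ workers of unknown productivity for $T$ periods. Each replacement costs $c$ and takes effect after a random delay of mean at most $\bar\omega$. Lee, Chao, and Duenyas introduced this model and gave a policy with regret $O(\sqrt{mkT\log T}+km(c+\bar\omega)^2\operatorname{polylog}T)$. We determine the minimax regret up to universal constants for all values of the five parameters. For $m\le k/2$ it is of order
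\[
\min\{mT,\ \sqrt{mkT}+k\bar\omega+kc\Lambda\},
\]
where $\Lambda$ is an explicit factor between $1$ and $O(\log\log T)$. A similar formula holds for $m>k/2$. In particular, delay costs only an additive $(k-m)\bar\omega$, with no logarithmic factor, even when it is heavy-tailed. The upper bound is attained by an index policy that handles replacements asynchronously and makes interim hires when the preferred worker is unavailable.
\end{abstract}

\noindent{\it Keywords:} hiring, multi-play bandit, switching cost, action delay, minimax regret.

\section{Introduction}

A firm that uses temporary labor learns how productive a worker is mainly by employing that worker. Acting on what it learns is neither free nor immediate. Each placement carries a fee, and the incumbent stays in the position until the new hire can start. The firm would like to know how much profit these two frictions must cost, and which of them matters more.

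\citet{lcd} formulate this problem as a multi-play bandit with costly and delayed replacements. Their main result (Theorem 5.2) states that a suitably tuned policy, DR-UCB, satisfies
\begin{equation}\label{eq:old}
\Regret(T)=O\Big(\sqrt{mkT\log T}+km(c+\bar\omega)^2\sqrt{\operatorname{polylog}T}\Big).
\end{equation}
This is close to the frictionless rate when $c+\bar\omega=O((T/(mk))^{1/4})$. Their lower bound involves neither $c$ nor $\bar\omega$, so the true cost of the frictions was left open. We determine it here.

\subsection{Main contributions}

{\bf Theoretical contributions.}
We prove upper and lower bounds that agree up to a universal constant for every $(k,m,T,c,\bar\omega)$. Compared with \eqref{eq:old}, the factor $\sqrt{\log T}$ disappears, the dependence on the frictions drops from quadratic to linear, and their coefficient drops from $km$ to $k-m$. We also find exactly how large each friction can be before it changes the order of the regret.

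\medskip\noindent{\bf Methodological contributions.}
The proofs address three difficulties.

First, the number of replacements must scale with the number $k-m$ of idle workers, which may be far below $k$. We update a worker's index only when both a sample count and a calendar date have been reached. All but $O(k-m)$ workers are then updated at the same moment, and a simultaneous update causes at most $k-m$ changes.

Second, an optimal policy may make order $(k-m)\log\log T$ replacements, yet it can afford only $O(k-m)$ delays at full price. Waiting for a batch of $s$ replacements can take order $s\bar\omega$ periods. Without waiting, a pending exchange of two similar workers can tie up the worker needed to relieve a poor performer elsewhere. We resolve this with interim hires and a counting argument: either many substitutes exist, and they are rarely all tied up, or few exist, and then few replacements are made.

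Third, for the lower bound we use priors in which many scales of productivity gaps are present at once. Each scale forces order $k-m$ further replacements in expectation.

\medskip
Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} states the model. Sections~\ref{sec:policy} and~\ref{sec:theory} give the policy and the results, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

\section{Literature Review}\label{sec:lit}

\subsection{Learning-Based Hiring}

\citet{acg} study hiring and retention with Bayesian learning about employees. The closest work is \citet{lcd}. We use their model, and we keep their distinction between a target workforce, chosen optimistically, and the active workforce. DR-UCB runs in cycles, completes all replacements before starting a new cycle, and lets sample counts grow quadratically. Our policy has no cycles and uses much faster growing sample counts. Our proofs do not rely on theirs.

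\subsection{Multi-Armed Bandit Learning}

{\bf Multi-play bandits.}
Without frictions, \citet{kveton} obtain regret $O(\sqrt{mkT\log T})$. \citet{zlw} obtain the optimal orders, $\sqrt{mkT}$ for $m\le k/2$ and $(k-m)\sqrt{T\log(k/(k-m))}$ for $m>k/2$, even against adversarial rewards. \citet{ye} come within logarithmic factors of these orders with an index policy. None of these guarantees charges for switching. The frictionless term of our rate is therefore known. Our treatment of estimation error follows the idea of MOSS \citep{ab}, also used by Ye et al., of bounding the underestimation of optimal arms in expectation.

\medskip\noindent{\bf Bandits with replacement costs.}
Playing arms in growing blocks is classical \citep{aht,acf}. Schedules with $O(\log\log T)$ stages appear in \citet{cds}, \citet{prcs}, and \citet{gao}, and in \citet{kvo} for combinatorial semi-bandits. For two arms, Perchet et al.\ attain regret $O(\sqrt T)$ with $O(\log\log T)$ switches. For a single play and a hard switching budget, \citet{sx} determine the regret up to logarithmic factors and show that near-optimal regret needs order $k\log\log T$ switches. Our schedule, and the use of a sequence of gap scales in the lower bound, are adapted from this literature. The characterization here is up to constants, covers every number of plays, and includes action delays. With adversarial rewards the rates are different \citep{ddkp,gan}.

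\medskip\noindent{\bf Bandits with delays.}
Delayed feedback has an additive cost in stochastic bandits \citep{jgs}. There the learner still plays the arms it chooses. Here a delay ties up a position and two workers, so it also restricts decisions about other positions.

\section{Problem Formulation}\label{sec:model}

We use the pairing model of \citet[Section 3]{lcd}, in which \eqref{eq:old} is stated.

\medskip\noindent{\bf Workers.}
There are $k$ workers and $m$ positions, with $1\le m<k$. The successive outputs of worker $i$ are i.i.d.\ in $[0,1]$ with unknown mean $\mu_i$, independently across workers. In period $t=1,\dots,T$, the firm observes the output of each member of the active workforce $A_t$, where $|A_t|=m$. The other workers are \emph{idle}. The initial workforce is $A_0$, and $N_i(t)$ is the number of periods among $1,\dots,t$ in which $i$ is active.

\medskip\noindent{\bf Replacements.}
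At the start of period $t$, the firm initiates a set $R_t$ of replacements. A replacement $(i,j)$ names an active worker $i$ and an idle worker $j$, and costs $c\ge0$. We say that $i$ is \emph{dismissed} and $j$ is \emph{hired} in period $t$. The exchange takes effect in period $t+\omega^{(t)}_{i,j}$, after that period's decisions and before its production. The delays $\omega^{(t)}_{i,j}$ are nonnegative integers with means at most $\bar\omega$, independent of each other and of the outputs. No worker may belong to two pending replacements.

\medskip\noindent{\bf Objective.}
Let $A^*$ be a set of $m$ workers with the largest means. The regret is
\[
\Regret(T)=\E\sum_{t=1}^T\Big(\sum_{i\in A^*}\mu_i-\sum_{i\in A_t}\mu_i\Big)+c\,\E\sum_{t=1}^T|R_t|.
\]
We call the first term the sampling regret. The firm knows $(k,m,T,c,\bar\omega)$. The minimax regret $\Regret^*$ is the infimum over policies of the supremum over output and delay distributions.

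Our results are stated in terms of
\begin{gather*}
d=k-m,\qquad s=\min\{m,d\},\qquad H=\frac{sT}{d},\qquad L=\log\frac{ek}{d},\\
\Lambda=1+\log\left(1+\frac{\log_+(H/L)}{\log\big(2+c/\sqrt{HL}\big)}\right),
\end{gather*}
where logarithms are natural and $\log_+x=\max\{0,\log x\}$. The sampling regret never exceeds $sT=dH$.

\section{SR-UCB: A Staged Replacement Policy}\label{sec:policy}

If $\sqrt{HL}+\bar\omega+c\Lambda\ge H$, the policy keeps $A_0$ throughout. Otherwise it uses the following three components.

\subsection{Sample Sizes and Confidence Radii}

Put
\[
\rho=\sqrt{HL}+\bar\omega+c,\qquad \beta=H/\rho>1,\qquad B=\rho/\sqrt{HL},\qquad \sigma=\sqrt{L/H}.
\]
Starting from $x_1=1/\beta$, define
\[
x_{r+1}=\begin{cases}\min\{1,\,2Bx_r^{3/4}\},&x_r<1,\\ 2x_r,&x_r\ge1,\end{cases}
\qquad n_r=\lceil Hx_r\rceil,\qquad w_r=\sigma\max\{1,x_r^{-2/3}\}.
\]
Set $n_0=0$. Let $J$ be the index with $x_J=1$, and let $\eta=1/J$.

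\subsection{Selection Rule}

Each worker has a \emph{level}, initially $0$. At the end of period $t$, the level of each $i\in A_t$ is set to
\[
\max\big\{r:\ n_r\le\min\{N_i(t),\,t/3\}\big\}.
\]
An increase in level is a \emph{promotion}. Idle workers keep their levels.

Let $\hat\mu_{i,r}$ be the mean of the first $n_r$ outputs of worker $i$. The worker's index is $2$ at level $0$, and at level $r\ge1$ it is
\[
\min\Big\{1,\ \min_{1\le a\le r}(\hat\mu_{i,a}+w_a)\Big\}.
\]
Write $U_i(t)$ for the index at the start of period $t$. The \emph{target workforce} $D_t$ consists of the $m$ workers with the largest indices. Ties are broken by a fixed order that puts $A_0$ first, so $D_1=A_0$. The \emph{cutoff} is $\theta_t=\min_{i\in D_t}U_i(t)$.

\subsection{Replacement Rule}

A replacement is \emph{open} from its initiation until the end of the period in which it takes effect. Its two workers are \emph{locked} while it is open. All other workers are \emph{free}. In period $t$ the policy performs two steps, choosing among eligible pairs by any fixed rule.
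\begin{enumerate}
\item While there are a free active worker $i\notin D_t$ and a free idle worker $j\in D_t$, initiate $(i,j)$. These replacements are \emph{regular}.
\item While there are a free active worker $i$ with $U_i(t)<\theta_t-2\eta$ and a free idle worker $j$ with $U_j(t)\ge\theta_t-\eta$, initiate $(i,j)$. These replacements are \emph{interim}.
\end{enumerate}
The second step relieves a clearly inferior worker when every idle member of the target workforce is locked.

\section{Theoretical Guarantee}\label{sec:theory}

We begin with the lower bound, which is proved in Appendix~\ref{app:lower}.

\begin{proposition}[Minimax lower bound]\label{prop:lower}
There is a universal constant $c_0>0$ with the following property. For all $(k,m,T,c,\bar\omega)$ and every policy, which may randomize and may choose $A_0$, some instance with Bernoulli outputs and deterministic delays has
\[
\Regret(T)\ge c_0\,d\min\{H,\ \sqrt{HL}+\bar\omega+c\Lambda\}.
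\]
\end{proposition}

Our main result is that SR-UCB attains this bound.

\begin{theorem}[Instance-independent regret]\label{thm:main}
There is a universal constant $C$ such that, for all $(k,m,T,c,\bar\omega)$ and every instance, SR-UCB makes at most $Cd\Lambda$ replacements and satisfies
\[
\Regret(T)\le C\,d\min\{H,\ \sqrt{HL}+\bar\omega+c\Lambda\}.
\]
Consequently, up to universal constant factors,
\[
\Regret^*\asymp
\begin{cases}
\min\big\{mT,\ \sqrt{mkT}+k\bar\omega+kc\Lambda\big\},& m\le k/2,\\[4pt]
(k-m)\min\Big\{T,\ \sqrt{T\log\frac{ek}{k-m}}+\bar\omega+c\Lambda\Big\},& m>k/2.
\end{cases}
\]
\end{theorem}

\noindent{\bf Explanation of regret.}
The term $d\sqrt{HL}$ is the cost of learning without frictions. The term $d\bar\omega$ arises because an untried worker who proves unproductive stays for one more delay. Later replacements mostly exchange workers of similar quality, so their delays cost little. The fee is the same for every replacement, which is why $c$ carries the factor $\Lambda$ and $\bar\omega$ does not.

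\medskip\noindent{\bf High replacement cost and long delays.}
For large $H/L$, the factor $\Lambda$ has order $\log\log(H/L)$ when $c=O(\sqrt{HL})$. It is bounded when $c\ge\sqrt{HL}\,(H/L)^{\epsilon}$ for a fixed $\epsilon>0$. This gives the exact range in which the frictions are harmless.

\begin{corollary}
Along any sequence of parameters with $H/L\to\infty$, the minimax regret has the frictionless order $d\sqrt{HL}$ if and only if
\[
\bar\omega=O\big(\sqrt{HL}\big)\qquad\text{and}\qquad c=O\big(\sqrt{HL}/\log\log(H/L)\big).
\]
\end{corollary}
\begin{proof}
Since $H/\sqrt{HL}\to\infty$, Theorem~\ref{thm:main} shows that the frictionless order holds exactly when $\bar\omega+c\Lambda=O(\sqrt{HL})$. Both this condition and the stated one force $c=O(\sqrt{HL})$, and then $\Lambda\asymp\log\log(H/L)$.
\end{proof}

For $m\le k/2$, the firm can thus tolerate delays of order $\sqrt{mT/k}$, and fees of almost that order. The range given by \eqref{eq:old} is $(T/(mk))^{1/4}$.

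\section{Concluding Remarks}\label{sec:end}

We have determined the worst-case cost of fees and delays in the delayed replacement model. The constants are not optimized, and we make no claim about empirical performance. SR-UCB is designed for the worst case and does not improve the instance-dependent bound of \citet{lcd}.

The lower bound of order $d\bar\omega$ uses the fact that at most $s$ replacements can be pending at once. If the firm could hold any number of pending hires without assigning them to positions, our upper bound and the other two lower bounds would still hold. The cost of delay in that variant remains open.

\appendix
\bigskip\noindent{\Large Appendices: Proofs}

\section{Notation and Basic Properties}

We write $f\lesssim g$ or $f=O(g)$ when $f\le Cg$ for a universal constant $C$. Each worker's infinite output sequence is drawn in advance, so $\hat\mu_{i,r}$ is defined for every $r\ge1$.

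Until Appendix~\ref{app:lower} we assume $\sqrt{HL}+\bar\omega+c\Lambda<H$. Then $H>L\ge1$, and
\[
\rho\ge\bar\omega+1,\qquad \rho\ge L\beta,\qquad \sigma\le1/\beta,\qquad Hx_r\le n_r\le2Hx_r.
\]
Moreover, $x_{r+1}\ge2x_r$ except possibly for $r=J-1$. Hence $\sum_{r\ge a}1/n_r\lesssim1/n_a$ for every $a\ge1$.

\begin{lemma}[Schedule]\label{lem:sched}
We have $J\lesssim\Lambda$ and $\sum_{1\le r<J}n_{r+1}w_r\lesssim\rho$. There is a universal $J_0\ge4$ such that $J\ge J_0$ implies
\begin{equation}\label{eq:slack}
n_2\ge J^2n_1,\qquad n_3\ge Jn_2,\qquad w_1\le\eta/4,\qquad\beta\ge16J^3.
\end{equation}
\end{lemma}
\begin{proof}
For $r\le J-2$ we have $\log(1/x_{r+1})=\frac34\log(1/x_r)-\log(2B)$. If $J\ge3$, the inequality $x_{J-1}<1$ therefore gives
\begin{equation}\label{eq:J}
\log\beta\ge(4/3)^{J-2}\log(2B).
\end{equation}
Since $\beta\le\sqrt{H/L}$ and $2B\ge2+c/\sqrt{HL}$, we get $J\lesssim\Lambda$.

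For $r<J$ we have $n_{r+1}w_r\le4HB\sigma x_r^{1/12}=4\rho x_r^{1/12}$ and $x_r\le2^{r+1-J}$. This bounds the sum.

For $J\ge4$ we have $x_2/x_1\ge\beta^{1/4}$, $x_3/x_2=(x_2/x_1)^{3/4}$, and $w_1\le\beta^{-1/3}$. By \eqref{eq:J}, $\beta$ is at least doubly exponential in $J$, so \eqref{eq:slack} holds for large $J$.
\end{proof}

From now on, ``free'' and ``locked'' in period $t$ refer to the state after that period's decisions. Let $P_t$ be the number of replacements open in period $t$. Each has exactly one of its workers in $A_t$. Thus $m+P_t$ workers are active or locked, and we call them \emph{engaged}. The \emph{committed workforce} $C_t$ consists of the free active workers and the incoming workers of open replacements. It has $m$ members and changes only when a replacement is initiated.

The indices and the cutoff are nonincreasing in $t$. We say that $i$ \emph{departs at time $t+1$} if $i\in D_t\setminus D_{t+1}$. A worker whose index is unchanged cannot fall in the ranking. Hence a departing worker has just been promoted, and we assign the departure to the new level. At most $s$ departures occur at any one time, and each worker has at most one departure of each level.

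\begin{lemma}[Tracking the target]\label{lem:basic}
In every period $t$:
\begin{enumerate}
\item[(a)] the number of regular replacements so far is at most the number of departures so far;
\item[(b)] $|A_t\setminus D_t|=|D_t\setminus A_t|\le P_t$;
\item[(c)] the incoming worker of each open regular replacement lies in $D_t$;
\item[(d)] the number of free idle workers in $D_t$ is at most the number of open interim replacements.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The number of committed workers outside the target starts at zero. A departure raises it by at most one, a regular replacement lowers it by one, and an interim replacement does not raise it.

(b) By Step 1, either all of $A_t\setminus D_t$ is locked or all of $D_t\setminus A_t$ is locked.

(c) The worker was in the target when hired and has not been active between then and the start of period $t$. It has therefore not departed.

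(d) Suppose $D_t$ contains a free idle worker. By Step 1, every free active worker is in $D_t$. By (c), $C_t\setminus D_t$ then consists of incoming workers of open interim replacements. The free idle workers of $D_t$ lie in $D_t\setminus C_t$, which has the same size.
\end{proof}

Suppose each replacement $e$ has a weight $a_e\ge0$ that is determined by the output sequences and the delays drawn in earlier periods. The decision to initiate $e$ is determined by the same variables, and its delay is independent of them. Therefore
\begin{equation}\label{eq:wald}
\E\sum_{t=1}^T\ \sum_{e\text{ open in }t}a_e\le(\bar\omega+1)\,\E\sum_ea_e\le\rho\,\E\sum_ea_e.
\end{equation}

\section{Proof of the Regret Bound}

Define the \emph{transition loss}
\[
\Gamma_t=\sum_{i\in D_t}U_i(t)-\sum_{i\in A_t}U_i(t).
\]
Since $D_t$ maximizes the sum of the indices,
\begin{equation}\label{eq:decomp}
\sum_{i\in A^*}\mu_i-\sum_{i\in A_t}\mu_i\le\Gamma_t+\sum_{i\in A^*\setminus A_t}\big(\mu_i-U_i(t)\big)+\sum_{j\in A_t\setminus A^*}\big(U_j(t)-\mu_j\big).
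\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the policy keeps $A_0$, its regret is at most $dH$, as required. Otherwise, Lemma~\ref{lem:count} shows that it makes at most $7dJ$ replacements. Lemmas~\ref{lem:est} and~\ref{lem:trans} show that the right side of \eqref{eq:decomp}, summed over $t$, has expectation $O(d\rho)$. By Lemma~\ref{lem:sched},
\[
\Regret(T)\lesssim d\rho+cdJ\lesssim d\big(\sqrt{HL}+\bar\omega+c\Lambda\big).
\]
The formula for $\Regret^*$ follows from Proposition~\ref{prop:lower}. Indeed, $d\asymp k$ and $L\asymp1$ when $m\le k/2$, and $H=T$ when $m>k/2$.
\end{proof}

\section{Bounding the Switching Regret}

The next lemma shows that the number of departures depends on the number of spare workers in use.

\begin{lemma}[Departures]\label{lem:dep}\leavevmode
\begin{enumerate}
\item[(a)] There are at most $d$ departures of levels above $J$.
\item[(b)] Suppose a set $G$ of $m+g$ workers contains $A_t\cup D_t$ for all $t\in[a,b]$. If $n_r\ge a$, then at most $4g$ departures of level $r$ occur at times in $(a,b]$. In particular, each level has at most $4d$ departures in total.
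\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $r>J$. If $m>d$, then $n_r>H=T$ and no worker reaches level $r$. If $m\le d$, at most $mT/n_r\le d2^{J-r}$ workers reach it.

(b) No departure of level $r$ occurs before time $3n_r+1$, so assume $3n_r<b$. At time $3n_r+1$, the workers entering the target come from $G\setminus D_{3n_r}$. Hence at most $g$ workers depart at that time.

A worker of $G$ promoted to level $r$ after period $3n_r$ either was idle in period $3n_r$ or had $N_i(3n_r)<n_r$. There are $g$ workers of the first kind. Each worker of the second kind was idle in more than half of the periods $n_r+1,\dots,3n_r$. Exactly $g$ workers of $G$ are idle in each of those periods, so there are at most $2g$ workers of the second kind.

The last claim is the case $G=[k]$, $a=1$, $b=T$.
\end{proof}

\begin{lemma}[Number of replacements]\label{lem:count}
On every sample path, SR-UCB makes at most $7dJ$ replacements.
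\end{lemma}
\begin{proof}
Lemmas~\ref{lem:basic}(a) and~\ref{lem:dep} allow at most $4dJ+d$ regular replacements. The sum of the indices of the $d$ uncommitted workers starts at $2d$, stays nonnegative, and never increases. Each interim replacement lowers it by more than $\eta$, so there are at most $2dJ$ of these.
\end{proof}

\section{Bounding the Sampling Regret}

\subsection{Regret From Estimation Error}

\begin{lemma}\label{lem:est}
The last two sums in \eqref{eq:decomp}, summed over $t\le T$, have expectation at most $O(d\rho)$.
\end{lemma}
\begin{proof}
Put $\xi_{i,r}=(|\hat\mu_{i,r}-\mu_i|-w_r)_+$ and $z_r=\max\{x_r,x_r^{-1/3}\}\ge1$. Then $n_rw_r^2\ge Lz_r$ and $w_r\le\sigma z_r^2$. By Hoeffding's inequality,
\[
\E\xi_{i,r}\le\int_{w_r}^\infty2e^{-2n_ry^2}dy\le\frac{e^{-2n_rw_r^2}}{2n_rw_r}\le w_re^{-L}e^{-z_r}.
\]
The $z_r$ grow at least geometrically as $r$ moves away from $J$, so $\sum_rz_r^2e^{-z_r}\lesssim1$.

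We always have $\mu_i-U_i(t)\le\sum_r\xi_{i,r}$. The first sum therefore contributes at most a constant times
\[
Tm\sigma e^{-L}\le\sigma T\,\frac{md}{k}\le\sigma sT=d\sqrt{HL}.
\]

For the second sum, $U_j(t)-\mu_j$ is at most $2$ at level $0$, and at most $2w_r+\xi_{j,r}$ at level $r\ge1$. For $r\ge J$ we have $2w_r=2\sigma$. Since $|A_t\setminus A^*|\le s$, these terms total at most $2\sigma sT=2d\sqrt{HL}$.

A worker is active at level $r$ for at most $3n_{r+1}$ periods, because $N_j(t)\ge3n_{r+1}$ implies $t/3\ge n_{r+1}$. The remaining expected contribution of each of the $d$ workers outside $A^*$ is thus at most
\[
6n_1+9\sum_{1\le r<J}n_{r+1}w_r+12H\sigma\sum_{r\ge J}z_re^{-z_r}\lesssim\rho.\qedhere
\]
\end{proof}

\subsection{Regret From Transitions}

\begin{lemma}\label{lem:trans}
$\E\sum_{t\le T}\Gamma_t\lesssim d\rho$.
\end{lemma}

Lemma~\ref{lem:basic}(b) gives $\Gamma_t\le2P_t$. With \eqref{eq:wald} and Lemma~\ref{lem:count}, this yields the bound $14dJ\rho$, which proves Lemma~\ref{lem:trans} when $J<J_0$. For the rest of this subsection assume $J\ge J_0$, so that \eqref{eq:slack} holds. We remove the factor $J$ by showing that only $O(d)$ replacements, in expectation, need to be charged at full weight.

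Let $U_i^\infty$ be the limit of the index of worker $i$ as its level tends to infinity. Call $i$ \emph{volatile} if its level-$1$ index exceeds $U_i^\infty+\eta$. The set $\cV$ of volatile workers depends only on the output sequences.

\begin{lemma}[Interim replacements]\label{lem:vol}
We have $\E|\cV|\lesssim d/J^2$. Each worker is dismissed by at most $J$ interim replacements, and there are at most $2d+J|\cV|$ interim replacements in total.
\end{lemma}
\begin{proof}
Since $w_1\le\eta/4$, worker $i$ is not volatile if $|\hat\mu_{i,r}-\mu_i|\le\eta/4$ for all $r$. Also, $n_1\eta^2/8\ge L\beta/(8J^2)\ge2LJ$. Hoeffding's inequality and the monotonicity of $ye^{-y}$ on $[1,\infty)$ give
\[
\PP(i\in\cV)\le2\sum_{r\ge1}e^{-n_r\eta^2/8}\le2e^{-2LJ}\sum_{r\ge1}\frac{n_1}{n_r}\lesssim e^{-L}e^{-J}.
\]
As $ke^{-L}\le d$, the first claim follows.

A worker hired in period $u$ has index at least $\theta_u-\eta$. If an interim replacement dismisses it in period $t>u$, its index is then below $\theta_t-2\eta\le\theta_u-2\eta$. Hence its index falls by more than $\eta$ between any two interim dismissals. At the first such dismissal its index is below $2$, so its level is positive and its index is at most $1$. A worker thus has at most $J$ interim dismissals, and at most one if it is not volatile.

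No replacement occurs before period $t^*=3n_1+1$, at which time all of $A_0$ has level $1$. A nonvolatile member of $A_0\cap D_{t^*}$ has $U_i(t)\ge\theta_t-\eta$ for all $t\ge t^*$, so it has no interim dismissal. At most $2d$ workers lie outside $A_0\cap D_{t^*}$, which gives the total.
\end{proof}

Let $Q_t$ be the number of workers at level $0$ at the start of period $t$. We next find an early period in which few workers are at level $0$ or locked.

\begin{lemma}[Reference period]\label{lem:ref}
There is a deterministic period $t_0\le n_2d/s\le T$ such that at most $O(d)$ departures occur up to time $t_0$, and $\E[Q_{t_0}+2P_{t_0}]\lesssim d/J^2$.
\end{lemma}
\begin{proof}
Since $n_2\le n_3/J\le H$, we have $n_2d/s\le T$. Let $\tau=\lfloor n_2d/s\rfloor\ge6n_1$, and count the departures up to time $\tau$. Levels $1$ and $2$ have at most $8d$. If $m>d$, then $\tau=n_2$ and no higher level is reached. If $m\le d$, at most $m\tau/n_r\le dn_2/n_r$ workers reach level $r$. The total is $O(d)$ in both cases.

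By Lemmas~\ref{lem:basic}(a) and~\ref{lem:vol}, the expected number of replacements initiated by period $\tau$ is $O(d)$. Then \eqref{eq:wald} gives $\sum_{t\le\tau}\E P_t\lesssim d\rho$.

For $t>3n_1$, all workers at level $0$ lie outside $A_0$. Hence $Q_t\le d$, and so $Q_t\le(d/s)\min\{Q_t,m\}$. The target contains $\min\{Q_t,m\}$ of these workers, of whom at most $P_t$ are idle. Each is active at level $0$ for at most $3n_1$ periods. Therefore
\[
\sum_{3n_1<t\le\tau}\E[Q_t+2P_t]\le\frac ds\Big(3dn_1+3\sum_{t\le\tau}\E P_t\Big)\lesssim\frac{d^2\rho}{s}.
\]
The sum has at least $n_2d/(4s)$ terms. One of them is $O(d\rho/n_2)$, which is $O(d/J^2)$ by \eqref{eq:slack}.
\end{proof}

Let $\cX$ be the set of workers that are volatile, or are at level $0$ in period $t_0$, or are engaged in period $t_0$ without belonging to $D_{t_0}$. There are at most $2P_{t_0}$ workers of the last kind, so
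\begin{equation}\label{eq:X}
\E|\cX|\lesssim d/J^2.
\end{equation}
For $i\notin\cX$ and $t\ge t_0$,
\begin{equation}\label{eq:inv}
U_i^\infty\le U_i(t)\le U_i^\infty+\eta,\qquad\text{and}\qquad U_i(t)\ge\theta_t-2\eta\ \text{ if $i$ is engaged in period $t$.}
\end{equation}
The first statement follows from the definition of volatility. For the second, $i$ either belonged to $D_{t_0}$ or was hired after $t_0$. In both cases $U_i(u)\ge\theta_u-\eta\ge\theta_t-\eta$ for some $u\in[t_0,t]$, and the index has since fallen by at most $\eta$.

By \eqref{eq:inv}, interim replacements after $t_0$ dismiss only members of $\cX$. There are therefore at most $J|\cX|$ of them.

Set $q=\lceil d/J\rceil$, and let $v$ be the $(m+q)$th largest of the numbers $U_i^\infty$. Then $\theta_t\ge v$ for all $t$. Let $t_1$ be the first period $t\ge t_0$ with $\theta_t\le v+\eta$, or $T+1$ if there is none. Between $t_0$ and $t_1$ few spare workers are in use. From $t_1$ on, at least $m+q$ workers have an index high enough for an interim hire.

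Call a replacement \emph{heavy} if at least one of the following holds:
\begin{enumerate}
\item[(H1)] it is interim;
\item[(H2)] it is initiated in a period $u\le t_1$;
\item[(H3)] its outgoing worker belongs to $\cX$;
\item[(H4)] its incoming worker has index above $v+\eta$ when hired.
\end{enumerate}

\begin{lemma}[Heavy replacements]\label{lem:heavy}
The number of heavy replacements is $O(d+J^2|\cX|)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:vol} covers (H1).

For (H2), it suffices by Lemma~\ref{lem:basic}(a) to count the departures up to time $t_1$. There are $O(d)$ up to time $t_0$ and at most $s$ at time $t_1$. For the times in between, suppose $t_1>t_0$ and put
\[
G=\bigcup_{t_0\le t<t_1}(A_t\cup D_t).
\]
Each member of $G$ lies in $\cX$, or was an interim hire after $t_0$, or lies in some $D_t$ with $t_0\le t<t_1$. A worker $i\notin\cX$ of the last kind has $U_i^\infty\ge\theta_t-\eta>v$. At most $m+q-1$ workers satisfy this. Hence
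\[
g:=|G|-m\le d/J+(J+1)|\cX|.
\]
Levels above $J$ contribute at most $d$ departures. For the other levels there are two cases.
\begin{itemize}
\item If $mJ\le d$, they contribute at most $J|G|\le d+Jg$.
\item If $mJ>d$, then $d/s\le J$, so $t_0\le Jn_2\le n_3$. By Lemma~\ref{lem:dep}(b) on $[t_0,t_1-1]$, each of the levels $3,\dots,J$ contributes at most $4g$. Levels $1$ and $2$ contribute at most $8d$.
\end{itemize}
In both cases the total is $O(d+Jg)=O(d+J^2|\cX|)$.

For (H3), each dismissal of a worker other than its first is preceded by a new hire of that worker. If the hire was regular, the worker departed between the hire and the dismissal. The count is therefore at most $|\cX|$, plus the number of interim replacements, plus the number of departures by members of $\cX$. The last number is at most $J|\cX|+d$.

For (H4), let $j$ be hired in period $u>t_1$ with $U_j(u)>v+\eta$. Then $U_j(t)>\theta_t$ for all $t\in[t_1,u]$, so $j$ was not dismissed in that interval. Thus $j\notin C_{t_1}$, and this is its first hire after $t_1$. There are at most $d$ such replacements.
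\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trans}]
Let $P_t^{\rm h}$ be the number of heavy replacements open in period $t$, and put $\varepsilon=3\eta+2\min\{1,|\cX|/q\}\le5$. We claim that
\begin{equation}\label{eq:charge}
\Gamma_t\le6P_t^{\rm h}+\varepsilon P_t.
\end{equation}
For $t\le t_1$ all open replacements are heavy, and the claim follows from $\Gamma_t\le2P_t$. For $t>t_1$, write
\[
\Gamma_t=\sum_{j\in D_t\setminus A_t}\big(U_j(t)-\theta_t\big)+\sum_{i\in A_t\setminus D_t}\big(\theta_t-U_i(t)\big).
\]
Each sum has at most $P_t$ terms, and every term lies in $[0,2]$.

Consider a term of the first sum that exceeds $\eta$, so that $U_j(t)>v+\eta$. If $j$ is the incoming worker of an open replacement, that replacement satisfies (H4). If $j$ is the outgoing worker of one, the cutoff exceeded $v+\eta$ at its initiation, so it satisfies (H2). The free workers in this sum number at most $P_t^{\rm h}$, by Lemma~\ref{lem:basic}(d). Hence at most $2P_t^{\rm h}$ terms of the first sum exceed $\eta$.

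Consider a term of the second sum that exceeds $2\eta$. Then $i\in\cX$ by \eqref{eq:inv}. If $i$ is locked, its replacement satisfies (H3) when $i$ is outgoing, and (H1) when $i$ is incoming, by Lemma~\ref{lem:basic}(c). This accounts for at most $P_t^{\rm h}$ terms.

Suppose some such $i$ is free. By Step 2, no free idle worker has index at least $\theta_t-\eta$. At least $m+q$ workers have index at least $v\ge\theta_t-\eta$, so all of them are engaged, and $P_t\ge q$. The number of such free workers is therefore at most
\[
\min\{P_t,|\cX|\}\le P_t\min\{1,|\cX|/q\}.
\]
The remaining terms of the two sums total at most $3\eta P_t$. This proves \eqref{eq:charge}.

Give weight $11$ to heavy replacements and weight $\varepsilon$ to the others. A replacement initiated in a period $u\le t_0$ always has weight $11$. For $u>t_0$, the set $\cX$, the number $v$, and the event $\{u\le t_1\}$ are determined by the output sequences and the delays drawn before period $u$. So \eqref{eq:wald} applies. With Lemmas~\ref{lem:count} and~\ref{lem:heavy} and with \eqref{eq:X}, it gives
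\[
\E\sum_{t\le T}\Gamma_t\lesssim\rho\,\E\big[d+J^2|\cX|+dJ\varepsilon\big]\lesssim\rho\,\E\big[d+J^2|\cX|\big]\lesssim d\rho.\qedhere
\]
\end{proof}

\section{Proof of Lower Bounds}\label{app:lower}

Fix a policy, and let $R$ be the supremum of its regret over instances with Bernoulli outputs and deterministic delays. Under any prior on such instances, the expected sampling regret and the expected replacement cost are each at most $R$. Delays are zero except in Lemma~\ref{lem:delay}.

\subsection{The Cost of Delay}

\begin{lemma}\label{lem:delay}
If $\bar\omega\ge1$, then $R\ge d\min\{H,\bar\omega\}/16$.
\end{lemma}
\begin{proof}
Let every delay equal $W=\lfloor\bar\omega\rfloor$. A uniformly random set of $m$ workers always produces $1$, and the others produce $0$. The sampling regret in a period is the number of idle productive workers.

No replacement takes effect before period $W+1$. Those taking effect in periods $t,\dots,t+W-1$ are all pending at the end of period $t-1$, so there are at most $s$ of them. Hence at most $m+d/2$ workers have been active by any period $t\le1+dW/(2s)$.

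List the workers in order of first activity, breaking ties and appending the never-active workers by label. Each entry is chosen without observing the productivity of any unlisted worker. Each position in the list therefore holds a productive worker with probability $m/k$. The last $\lceil d/2\rceil$ workers are idle in the periods above, so each of those periods has expected regret at least $dm/(2k)\ge s/4$. Thus $R\ge(s/4)\min\{T,dW/(2s)\}$, and $W\ge\bar\omega/2$ finishes the proof.
\end{proof}

\subsection{Replacements Forced by Exploration}

The first prior forces the firm to revisit most idle workers in each of $K$ time windows.

\begin{lemma}\label{lem:bandit}
We have $R\gtrsim d\min\{H,\sqrt H\}$. There is also a universal $C_1$ such that, for every integer $K\ge1$ and every $\phi\ge\max\{1,\sqrt H,R/d\}$,
\[
(C_1K\phi)^{2-2^{1-K}}\le H\quad\Longrightarrow\quad R\ge cdK/2.
\]
\end{lemma}
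\begin{proof}
Let $\alpha=1/20$, $k'=d+s$, and $p=\alpha s/k'$. Fix $m-s$ \emph{sure} workers who always produce $1$. The other $k'$ workers are \emph{uncertain} and receive independent types. Each type $a\in\{1,\dots,K\}$ has probability $p/K$, and type $0$ has probability $1-p$. Type $a$ has mean $1/2+\Delta_a$, where $\Delta_0=0$ and $\Delta_a\in(0,1/4]$ for $a\ge1$. Each idle sure worker costs at least $1/4$ per period, so the expected total idle time of the sure workers is at most $4R$.

We first show that if $a\ge1$, $0<b<t\le T$, and $2b\Delta_a^2\le\alpha^2$, then
\begin{equation}\label{eq:key}
\sum_{i\text{ uncertain}}\PP\big(N_i(t)\le b\big)\le3\alpha k'+\frac{KR}{p\Delta_a(t-b)}.
\end{equation}
The event $F_i=\{N_i(t)\le b\}$ depends on the outputs of $i$ only through the first $\lfloor b\rfloor$. By Pinsker's inequality and $\operatorname{kl}(\frac12+\Delta,\frac12)\le4\Delta^2$, its probabilities given type $0$ and given type $a$ differ by at most $\alpha$. Let $E_i$ be the event that at most $s-1$ other workers have nonzero type. It is independent of the type of $i$, and $\PP(E_i^c)\le\alpha$ by Markov's inequality. Since $p\le\alpha$,
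\[
\PP(F_i)\le3\alpha+\PP(F_i\cap E_i\mid i\text{ has type }a).
\]
On any $E_i$, at most $m$ workers have mean above $1/2$, so the sampling regret in period $u$ equals $\sum_{j\notin A_u}(\mu_j-1/2)$. Hence
\[
R\ge\frac pK\,\Delta_a(t-b)\sum_i\PP(F_i\cap E_i\mid i\text{ has type }a),
\]
which proves \eqref{eq:key}.

For the first claim, take $K=1$, $t=T$, $b=3sT/(2k')$, and $\Delta_1=\min\{1/4,\alpha/\sqrt{3H}\}$. Note that $b\le\min\{3T/4,3H/2\}$. We may assume $R\le sT/32$. The expected total active time of the uncertain workers is then at most $sT+4R\le9sT/8$. By Markov's inequality, the left side of \eqref{eq:key} is at least $k'/4$. It follows that $R\gtrsim k'p\Delta_1T\gtrsim d\min\{H,\sqrt H\}$.

For the second claim, let $\lambda=C_1K\phi$ and $\nu_a=\lambda^{2-2^{1-a}}$ for $0\le a\le K$. Then $\nu_0=1$, $\nu_a=\lambda\sqrt{\nu_{a-1}}$, and $\nu_K\le H$. Moreover,
\[
\nu_a/\nu_{a-1}\ge\lambda^{2^{1-K}}\ge\lambda^2/H\ge C_1^2.
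\]
Put $\tau_0=0$ and, for $1\le a\le K$,
\[
\tau_a=\lfloor\nu_ad/s\rfloor\le T,\qquad b_a=2\nu_{a-1}/\alpha,\qquad\Delta_a=\alpha/\sqrt{2b_a}.
\]
For large $C_1$, both $\tau_{a-1}$ and $b_a$ are at most $\tau_a/2$. A worker who is idle throughout the window $(\tau_{a-1},\tau_a]$ belongs to one of three groups.
\begin{itemize}
\item Sure workers idle throughout the window. Their expected number is at most $8R/\tau_a\le16d/C_1$.
\item Uncertain workers with $N_i(\tau_{a-1})>b_a$. At most $2s$ uncertain workers are active in any period, so there are at most $2s\tau_{a-1}/b_a\le\alpha d$ of these.
\item Uncertain workers with $N_i(\tau_a)\le b_a$. By \eqref{eq:key}, their expected number is at most $3\alpha k'+8k'/(\alpha^{5/2}C_1)$.
\end{itemize}
Since $k'\le2d$, the total is at most $d/2$ for large $C_1$. There are $d$ idle workers when the window starts. In expectation, at least $d/2$ replacements therefore take effect in each of the $K$ windows.
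\end{proof}

\subsection{Replacements Forced by Selection}

When nearly all workers are employed, the difficulty is to choose the few who should be idle. The second prior captures the factor $L$.

\begin{lemma}\label{lem:full}
There are universal constants $L_0,C_2\ge1$ with the following properties. If $L\ge L_0$, then $R\gtrsim d\min\{H,\sqrt{HL}\}$. If $K\ge1$ is an integer, $L\ge L_0K$, and $\phi\ge\max\{L,R/d\}$, then
\[
(C_2K^2\phi/L)^{2-2^{1-K}}\le H/L\quad\Longrightarrow\quad R\ge cdK/2.
\]
\end{lemma}
\begin{proof}
Assume $L\ge L_0K$ with $L_0$ large, so that $m>d$ and $H=T$. Let $M=e^{L/(2K)}$. Give the workers independent types $a\in\{0,\dots,K\}$ with probabilities $\pi_a\propto M^{-a}$. Type $a$ has mean $1/2+\Delta_a$, where $1/4\ge\Delta_0\ge\dots\ge\Delta_K=0$. Let $f_t(a)$ be the expected fraction of the $d$ idle workers in period $t$ whose type exceeds $a$.

The number of workers of type $K$ is binomial with mean at least $ke^{-L/2}/2=de^{L/2-1}/2$. For large $L_0$, it is at least $d$ with probability at least $15/16$, by Chebyshev's inequality. On that event, the sampling regret in a period is the sum of $\mu_i-1/2$ over the idle workers. The expected sampling regret in period $t$ is therefore at least
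\begin{equation}\label{eq:reg}
d\Delta_a\big(15/16-f_t(a)\big)\qquad\text{for every }a<K.
\end{equation}

Next we show that, with $\kappa=2^{-12}$,
\begin{equation}\label{eq:info}
t\Delta_a^2\le\kappa L/K^2\quad\Longrightarrow\quad f_t(a)\le1/16.
\end{equation}
Fix a worker $i$ and a type $a'>a$. Let $Z$ be the log-likelihood ratio of type $a'$ to type $a$ for the first $t$ outputs of $i$. Its increments are at most $4\Delta_a$ in absolute value, and under type $a'$ they have mean at most $6\Delta_a^2$. Thus, under type $a'$, we have $\E Z\le L/(8K)$, and Hoeffding's inequality gives
\[
\PP\big(Z>L/(4K)\big)\le e^{-L/(2048\kappa)}=e^{-2L}.
\]
The event $\{i\notin A_t\}$ does not depend on later outputs of $i$, and $e^{L/(4K)}=\sqrt M$. A change of measure yields
\[
\PP(i\notin A_t,\ i\text{ has type }a')\le M^{a-a'}\sqrt M\;\PP(i\notin A_t,\ i\text{ has type }a)+\pi_{a'}e^{-2L}.
\]
Summing over $i$ and $a'>a$ gives $f_t(a)\le\sqrt M/(M-1)+e^{-L}$. This proves \eqref{eq:info} for large $L_0$.

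For the first claim, take $K=1$ and $\Delta_0=\min\{1/4,\sqrt{\kappa L/T}\}$. Then \eqref{eq:reg} and \eqref{eq:info} give $R\ge\frac78dT\Delta_0$.

For the second claim, let $C_2=8/\kappa$ and $\lambda=C_2K^2\phi/L$. For $0\le a<K$ put
\[
y_a=\lambda^{1-2^{-a}},\qquad\Delta_a=\frac1{4y_a},\qquad u_a=\lceil64\phi y_a\rceil\le128\phi y_a.
\]
The hypothesis gives $u_a\le L\lambda y_{K-1}\le T$. Some period $t\le u_a$ has expected sampling regret at most $R/u_a\le d\Delta_a/16$. In that period $f_t(a)\ge7/8$, by \eqref{eq:reg}. If $a+1<K$, then $y_{a+1}^2=\lambda y_a$, so
\[
t\Delta_{a+1}^2\le8\phi/\lambda=\kappa L/K^2,
\]
and \eqref{eq:info} gives $f_t(a+1)\le1/16$. If $a+1=K$, then $f_t(a+1)=0$.

Thus, for each of the types $1,\dots,K$, the expected number of workers of that type who are ever idle is at least $3d/4$. The initial workforce is independent of the types, so the expected number of initially idle workers of nonzero type is at most $d/M\le d/4$. A worker who starts active and becomes idle has been dismissed. The expected number of replacements is therefore at least $3dK/4-d/4\ge dK/2$.
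\end{proof}

\subsection{Combining the Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The first claims of Lemmas~\ref{lem:bandit} and~\ref{lem:full} give
\begin{equation}\label{eq:stat}
R\gtrsim d\min\{H,\sqrt{HL}\}.
\end{equation}
This settles the case $H<L$, so assume $h:=H/L\ge1$. We have $R\gtrsim d\min\{H,\bar\omega\}$, by Lemma~\ref{lem:delay} if $\bar\omega\ge1$ and by \eqref{eq:stat} otherwise. It remains to prove $R\gtrsim d\min\{H,c\Lambda\}$.

Let $\phi=\max\{\sqrt{HL},R/d\}$, so that $R\gtrsim d\phi$ by \eqref{eq:stat}. Put $C_3=\max\{C_2,C_1L_0\}$. We may assume $\phi<c\Lambda$ and $C_3\phi\le H$, since otherwise we are done. Then there is a largest integer $K\ge1$ with
\[
(C_3K^2\phi/L)^{2-2^{1-K}}\le h.
\]
If $L\ge L_0K$, Lemma~\ref{lem:full} applies. Otherwise $C_1K\phi\le C_3K^2\phi/L$, and Lemma~\ref{lem:bandit} applies. In both cases $R\ge cdK/2$.

Finally, let $\lambda=C_3(K+1)^2\phi/L\ge\sqrt h$. Maximality of $K$ gives $\lambda^{2-2^{-K}}>h$, and hence
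\[
\log h\le2^{K+2}\log\frac{\lambda}{\sqrt h}\le2^{K+2}\log\Big(C_3(K+1)^2\Lambda\,\frac{c}{\sqrt{HL}}\Big).
\]
Dividing by $\log(2+c/\sqrt{HL})$ and using the definition of $\Lambda$, we obtain
\[
e^{\Lambda-1}\le1+2^{K+2}\Big(1+\log_2\big(C_3(K+1)^2\Lambda\big)\Big).
\]
Thus $\Lambda\lesssim K+\log\Lambda$, which implies $\Lambda\lesssim K$. We conclude that $R\gtrsim cd\Lambda$.
\end{proof}

\end{document}
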